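\documentclass[reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\def\E{{\mathbb E}}
\def\R{{\mathbb R}}
\def\P{{\mathcal P}}
\def\G{{\mathcal G}}
\def\A{{\mathcal A}}
\def\F{{\mathcal F}}
\def\HH{{\mathcal H}}
\DeclareMathOperator*{\esssup}{ess\,sup}

\title[Acceptance consistency and superadditive divergences]{Acceptance consistency and superadditive divergences without measurable selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Lacker characterized acceptance consistency of a law invariant convex risk measure, defined on the bounded random variables of a nonatomic standard Borel probability space, in two ways: by shift-convexity of its set of acceptable laws, and by superadditivity of its divergence. The second characterization was obtained for \emph{simplified} divergences, those which can be computed on $[0,1]$ from continuous test functions. A short proof of this theorem, and of its counterpart for rejection consistency, is given here. A maximum over finitely many test functions takes the place of analytic sets, measurable selection theorems and Lusin's theorem. The argument also shows that the divergence need not be simplified, which answers a question left open in that paper.
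\end{abstract}

\maketitle

\section{Introduction}

This note revisits a theorem of Lacker \cite{lacker} which ties the time consistency of a law invariant risk measure to a chain rule inequality for its dual. We work on a nonatomic standard Borel probability space $(\Omega,\F,P)$ and adopt the sign convention of \cite{lacker}. Thus a \emph{risk measure} is a convex map $\rho : L^\infty \to \R$ which is nondecreasing for the almost sure order and satisfies $\rho(0)=0$ and $\rho(X+c)=\rho(X)+c$ for $c \in \R$. It is \emph{law invariant} if $\rho(X)=\tilde\rho(P\circ X^{-1})$ for some function $\tilde\rho$ on the compactly supported laws on $\R$.

Three objects are attached to a law invariant $\rho$. Following Weber \cite{weber}, the \emph{conditional risk} given a $\sigma$-field $\G\subset\F$ and the \emph{measure acceptance set} are
\[
\rho(X|\G) := \tilde\rho\big(P(X\in\cdot\,|\,\G)\big), \qquad \A := \{P\circ X^{-1} : X \in L^\infty,\ \rho(X)\le 0\}.
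\]
For a Polish space $E$, write $\P(E)$ for its Borel probability measures and $B(E)$ for its bounded Borel functions, and let $\rho_\mu(f):=\tilde\rho(\mu\circ f^{-1})$. The \emph{divergence induced by $\rho$} is
\begin{equation}\label{eq:alpha}
\alpha(\nu|\mu) := \sup_{f\in B(E)}\left(\int_E f\,d\nu-\rho_\mu(f)\right)\in[0,\infty], \qquad \mu,\nu\in\P(E).
\end{equation}
For $\rho(X)=\log\E[e^X]$ this is relative entropy.

The main theorem of \cite{lacker} says that the inequality $\rho(X)\le\rho(\rho(X|\G))$, known as acceptance consistency, is equivalent to a closure property of $\A$ called shift-convexity. It is also equivalent to superadditivity, which is one half of the chain rule:
\begin{equation}\label{eq:super}
\alpha\big(\nu(dx)L_x(dy)\,\big|\,\mu(dx)K_x(dy)\big) \ge \alpha(\nu|\mu)+\int\alpha(L_x|K_x)\,\nu(dx).
\end{equation}
Moreover, it suffices to check \eqref{eq:super} for constant kernels $K$. The statements about $\alpha$ are proved in \cite{lacker} when $\alpha$ is \emph{simplified}, meaning that for $E=[0,1]$ the supremum in \eqref{eq:alpha} can be restricted to continuous $f$. Whether this hypothesis can be dropped is left open there. It fails for $\rho=\esssup$: if $\lambda$ is Lebesgue measure on $[0,1]$, then $\alpha(\delta_0|\lambda)=\infty$, although $f(0)\le\rho_\lambda(f)$ for all continuous $f$.

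The proof in \cite{lacker} passes through several reformulations of acceptance consistency and applies a measurable selection theorem for analytic sets twice. One application selects kernels, to represent the nested functional $\rho(\rho(\cdot|\G))$ as a supremum. The other selects test functions, to identify its conjugate. The selected family need not be uniformly bounded, so this step continues with Lusin's theorem and an analysis of three cases.

We make neither selection. The first is unnecessary because the nested functional inherits the Fatou property, and so is determined by its conjugate. In place of the second, we fix a sequence of test functions which computes $\alpha(L_x|K_x)$ and use at each $x$ the best of the first $n$. This choice is automatically Borel and bounded, and monotone convergence treats finite and infinite values together. The theorem then follows from one cycle of four implications. Such a sequence is supplied by the definition when $\alpha$ is simplified, and by martingale convergence and a Lebesgue decomposition in general. Our Theorem \ref{th:main} therefore holds for every law invariant risk measure. Beyond textbook probability, the only results we quote are Theorems \ref{th:fatou} and \ref{th:duality}. They concern static risk measures and serve as background in \cite{lacker} as well.

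Several ideas are borrowed. The duality between time consistency and additivity of penalty functions is due to F\"ollmer and Penner \cite{follmer-penner} and Bion-Nadal \cite{bion-nadal}, among others, and one-sided versions are treated by Acciaio and Penner \cite{acciaio-penner}. In those works the conditional penalty is an essential supremum, and identifying it with the pointwise quantity $\alpha(L_x|K_x)$ is the difficulty singled out in \cite[Section 3.4]{lacker}. Our pasting of finitely many test functions is the upward directedness argument familiar from that literature; compare \cite[Lemma 4]{acciaio-penner}. For simplified $\alpha$, formula \eqref{eq:conjugate} below and the translation which separates its two terms appear in \cite[Section 3.3]{lacker}. Approximation by conditional expectations on finite partitions is a standard tool for law invariant functionals \cite{jst}. Bartl \cite{bartl} characterizes the tower property for pointwise defined nonlinear expectations, without a reference measure, under continuity assumptions and by means of analytic sets and measurable selection. Nested law invariant risk measures have recently been characterized through adapted law invariance in \cite{bps,schachermayer-sylvestre}; we do not use those results.

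Section \ref{se:divergences} recalls the static theory and constructs the test functions. Section \ref{se:consistency} states and proves the main theorem. For completeness, the appendix proves a classical lemma on kernels.

\section{Risk measures and divergences}\label{se:divergences}

From now on $\rho$ is a law invariant risk measure, $\alpha$ is its divergence, and $E,F$ are Polish spaces. We equip $\P(E)$ with the topology of weak convergence and abbreviate $\P([-M,M])$ to $\P[-M,M]$. A \emph{kernel} from $E$ to $F$ is a Borel map $E\ni x\mapsto K_x\in\P(F)$, and $\mu\otimes K$ stands for $\mu(dx)K_x(dy)$. Every element of $\P(E\times F)$ can be written in this form. Every $\mu\in\P(E)$ is the law of some random variable $X$ on $\Omega$, so $\rho_\mu(f)=\rho(f(X))$ is a risk measure on $L^\infty(E,\mu)$.

A risk measure $\Phi$ has the \emph{Fatou property} if
\[
\Phi\big(\liminf_n X_n\big)\le\liminf_n\Phi(X_n)
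\]
for every uniformly bounded sequence $(X_n)$. This is usually required only of a.s.\ convergent sequences; passing to $\inf_{k\ge n}X_k$ shows that the two forms agree.

\begin{theorem}[Theorem 2.1 of \cite{jst} and Corollary 4.65 of \cite{follmer-schied}]\label{th:fatou}
A law invariant risk measure $\rho$ has the Fatou property, and
\begin{equation}\label{eq:jensen}
\rho(\E[X|\G])\le\rho(X) \quad\text{for all $X\in L^\infty$ and all $\sigma$-fields $\G\subset\F$.}
\end{equation}
\end{theorem}

Both properties pass to each $\rho_\mu$ through the identity $\rho_\mu(f)=\rho(f(X))$.

\begin{theorem}[Theorem 4.33 of \cite{follmer-schied}]\label{th:duality}
Let $\Phi$ be a risk measure on $L^\infty(E,\mu)$ with the Fatou property, and put $\Phi^*(\nu):=\sup_{f\in B(E)}\big(\int f\,d\nu-\Phi(f)\big)$ for $\nu\in\P(E)$. Then
\[
\Phi(f)=\sup_{\nu\in\P(E)}\left(\int f\,d\nu-\Phi^*(\nu)\right), \qquad f\in B(E).
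\]
\end{theorem}

Testing with multiples of indicators of $\mu$-null sets shows that $\Phi^*(\nu)=\infty$ unless $\nu\ll\mu$. In this notation $\alpha(\cdot|\mu)=\rho_\mu^*$. If $\Phi$ and $\Psi$ both satisfy the hypotheses of Theorem \ref{th:duality}, then
\begin{equation}\label{eq:order}
\Phi\le\Psi \quad\Longleftrightarrow\quad \Phi^*\ge\Psi^*.
\end{equation}

As observed in \cite[Lemma 2.14]{lacker}, the function $\tilde\rho$ is Borel on each $\P[-M,M]$. Indeed, weak convergence of laws implies Lebesgue-a.e.\ convergence of their quantile functions, so $\tilde\rho$ is lower semicontinuous there by the Fatou property.

\subsection{Countably many test functions}

Given kernels $K,L$ from $E$ to $F$ and $f\in B(E\times F)$, define
\begin{equation}\label{eq:RD}
Rf(x):=\rho_{K_x}(f(x,\cdot)), \qquad Df(x):=\int_F f(x,y)\,L_x(dy)-Rf(x).
\end{equation}
The map $x\mapsto K_x\circ f(x,\cdot)^{-1}$ is a kernel with uniformly bounded supports, so $Rf$ and $Df$ belong to $B(E)$. By definition, $Df(x)\le\alpha(L_x|K_x)$.

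To detect the points where absolute continuity fails we use the following form of the classical Lebesgue decomposition of kernels (cf.\ \cite{dubins-freedman}). A proof is included in Appendix \ref{se:appendix}.

\begin{lemma}\label{le:null}
For kernels $K,L$ from $E$ to $F$, there is a Borel set $N\subset E\times F$ whose sections satisfy $K_x(N_x)=0$ for all $x$, and $L_x(N_x)>0$ whenever $L_x\not\ll K_x$.
\end{lemma}

Using a countable base of $F$, fix successively finer finite Borel partitions $\pi_1,\pi_2,\ldots$ of $F$ which together generate its Borel $\sigma$-field. We call their members \emph{cells}.

\begin{lemma}\label{le:countable}
For kernels $K,L$ from $E$ to $F$, there is a countable set $\HH\subset B(E\times F)$ such that
\[
\alpha(L_x|K_x)=\sup_{h\in\HH}Dh(x) \quad\text{for every } x\in E.
\]
In particular, $x\mapsto\alpha(L_x|K_x)$ is Borel.
\end{lemma}

\begin{proof}
Let $\HH$ consist of the functions $k1_N$ for integers $k\ge1$, and of the rational-valued functions of $y$ alone which are constant on the cells of some $\pi_n$. Fix $x$. If $L_x\not\ll K_x$, then $D(k1_N)(x)=kL_x(N_x)\to\infty$.

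Suppose instead that $L_x\ll K_x$, and let $h\in B(F)$. Take the conditional expectation of $h$ given $\pi_n$ under $K_x$, with value $0$ on null cells, and round it down to a multiple of $1/n$. The resulting function $h_n$ lies in $\HH$, and $\rho_{K_x}(h_n)\le\rho_{K_x}(h)$ by monotonicity and \eqref{eq:jensen}. The $h_n$ are uniformly bounded. By martingale convergence they tend to $h$ almost surely under $K_x$, and hence under $L_x$. Therefore
\[
\liminf_n Dh_n(x)\ge\int_F h\,dL_x-\rho_{K_x}(h),
\]
and it remains to take the supremum over $h$.
\end{proof}

\begin{remark}
When $\alpha$ is simplified, Lemma \ref{le:countable} needs neither \eqref{eq:jensen} nor Lemma \ref{le:null}. One takes for $\HH$ a countable dense subset of $C([0,1])$, composed with a Borel isomorphism of $F$ onto a Borel subset of $[0,1]$. That family is used in \cite[Lemma 2.10]{lacker} to show that simplified divergences are jointly measurable. Lemma \ref{le:countable} gives joint measurability in general: take $E=\P(F)\times\P(F)$, and let $L$ and $K$ be the coordinate maps.
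\end{remark}

\section{Acceptance consistency and superadditivity}\label{se:consistency}

Since $\tilde\rho$ is Borel on each $\P[-M,M]$, the conditional risk $\rho(X|\G)$ of $X\in L^\infty$ is a bounded $\G$-measurable random variable. We write $\rho(X|V)$ for $\rho(X|\sigma(V))$. Adding a bounded $\G$-measurable $Z$ to $X$ translates the conditional law by $Z$, so $\rho(X+Z|\G)=\rho(X|\G)+Z$ a.s.

\subsection{Superadditivity and shift-convexity}

The following terminology is that of \cite{lacker}.

\begin{definition}
{\ }
\begin{enumerate}
\item The risk measure $\rho$ is \emph{acceptance consistent} if $\rho(X)\le\rho(\rho(X|\G))$ for all $X\in L^\infty$ and all $\sigma$-fields $\G\subset\F$. The opposite inequality defines \emph{rejection consistency}.
\item A set $\mathcal{C}\subset\P(\R)$ is \emph{shift-convex} if it contains $\int\mu(dx)Q_x(\cdot-x)$ whenever $\mu\in\mathcal{C}$, $M>0$, and $Q$ is a kernel from $\R$ to $\R$ with values in $\mathcal{C}\cap\P[-M,M]$.
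\item The divergence $\alpha$ is \emph{superadditive} if \eqref{eq:super} holds for all Polish spaces $E,F$, all $\mu,\nu\in\P(E)$ and all kernels $K,L$ from $E$ to $F$. It is \emph{partially superadditive} if this is so whenever $K$ is constant. The opposite inequality defines \emph{subadditivity} and \emph{partial subadditivity}.
\end{enumerate}
\end{definition}

Here is the main result. It is \cite[Theorem 3.5]{lacker}, without the hypothesis that $\alpha$ is simplified.

\begin{theorem}\label{th:main}
For a law invariant risk measure $\rho$ with measure acceptance set $\A$ and induced divergence $\alpha$, these four conditions are equivalent:
\begin{enumerate}
\item acceptance consistency of $\rho$;
\item shift-convexity of $\A$;
\item superadditivity of $\alpha$;
\item partial superadditivity of $\alpha$.
\end{enumerate}
Likewise, rejection consistency of $\rho$, shift-convexity of $\A^c=\P(\R)\setminus\A$, subadditivity of $\alpha$, and partial subadditivity of $\alpha$ are equivalent.
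\end{theorem}

\subsection{Properties of the nested risk measure}

We first identify the right-hand side of \eqref{eq:super} as a conjugate. The operators $R$ and $D$ are those of \eqref{eq:RD}.

\begin{proposition}\label{pr:conjugate}
Let $\mu\in\P(E)$ and let $K$ be a kernel from $E$ to $F$. Then $\Psi(f):=\rho_\mu(Rf)$ is a risk measure on $L^\infty(E\times F,\mu\otimes K)$ with the Fatou property. For every $\nu\in\P(E)$ and every kernel $L$ from $E$ to $F$,
\begin{equation}\label{eq:conjugate}
\Psi^*(\nu\otimes L)=\alpha(\nu|\mu)+\int_E\alpha(L_x|K_x)\,\nu(dx).
\end{equation}
Consequently, \eqref{eq:super} holds for all $\nu$ and $L$ if and only if $\rho_{\mu\otimes K}\le\Psi$. The same is true with both inequalities reversed.
\end{proposition}

\begin{proof}
If $f\le f'$ holds $\mu\otimes K$-a.e., then $Rf\le Rf'$ holds $\mu$-a.e., so $\Psi(f)\le\Psi(f')$. Convexity, cash additivity and normalization follow from those of $\rho_{K_x}$ and $\rho_\mu$, since $\rho_\mu$ is nondecreasing. So does the Fatou property:
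\[
\Psi\big(\liminf_n f_n\big)\le\rho_\mu\big(\liminf_n Rf_n\big)\le\liminf_n\Psi(f_n).
\]

For every $f\in B(E\times F)$ we have
\begin{equation}\label{eq:split}
\int f\,d(\nu\otimes L)-\Psi(f)=\left(\int Rf\,d\nu-\rho_\mu(Rf)\right)+\int Df\,d\nu,
\end{equation}
which gives ``$\le$'' in \eqref{eq:conjugate}. For ``$\ge$'', enumerate the set $\HH$ of Lemma \ref{le:countable} as $h_1,h_2,\ldots$, and put $h_0=0$. Fix $n$ and $g\in B(E)$. Let $j(x)$ be the least index in $\{0,\ldots,n\}$ which maximizes $Dh_j(x)$, and set
\[
f(x,y):=h_{j(x)}(x,y)-Rh_{j(x)}(x)+g(x).
\]
Only finitely many indices occur, so $f$ is bounded and Borel. By cash additivity, $Rf=g$ and $Df=\max_{j\le n}Dh_j$. Thus \eqref{eq:split} yields
\[
\Psi^*(\nu\otimes L)\ge\left(\int g\,d\nu-\rho_\mu(g)\right)+\int\max_{0\le j\le n}Dh_j\,d\nu.
\]
The last integrand is nonnegative and increases to $\alpha(L_x|K_x)$ as $n\to\infty$. Monotone convergence, followed by a supremum over $g$, proves \eqref{eq:conjugate}.

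The left-hand side of \eqref{eq:super} is $\rho_{\mu\otimes K}^*(\nu\otimes L)$, so the last two assertions follow from \eqref{eq:order}.
\end{proof}

In the definition of shift-convexity, one real variable is both the shift and the argument of the kernel. We would like this variable to be $\rho(X|\G)$, which however need not determine the conditional law of $X$. The remedy is to write the conditional law into its far digits.

\begin{lemma}\label{le:digits}
Let $X\in L^\infty$, let $\G\subset\F$ be a $\sigma$-field, and put $W=\rho(X|\G)$. For every $\epsilon>0$ there is a random variable $V$ with $W\le V<W+2\epsilon$ and $\rho(X|V)=W$ a.s.
\end{lemma}

\begin{proof}
Let $\kappa:\Omega\to\P[-M,M]$ be a regular conditional law of $X$ given $\G$, so that $W=\tilde\rho(\kappa)$. As $\P[-M,M]$ is separable and metrizable, $\sigma(\kappa)$ is generated by a sequence of events $B_1,B_2,\ldots$. Set
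\[
U:=\sum_{n\ge1}3^{-n}1_{B_n}\in[0,1/2], \qquad V:=\epsilon\big(\lceil W/\epsilon\rceil+U\big).
\]
Then $W\le V<W+2\epsilon$. The fractional part of $V/\epsilon$ is $U$, and the $n$th ternary digit of $U$ is $1_{B_n}$. Hence $\sigma(\kappa)\subset\sigma(V)\subset\G$. By the tower property, $\kappa$ is also a conditional law of $X$ given $V$.
\end{proof}

\subsection{Proof of Theorem \ref{th:main}}
{\ }

($1\Rightarrow3$) Given $\mu$ and $K$, let $(X,Y)$ have law $\mu\otimes K$. For $f\in B(E\times F)$ we have $\rho(f(X,Y)|X)=Rf(X)$ a.s. Acceptance consistency therefore gives $\rho_{\mu\otimes K}(f)\le\rho_\mu(Rf)$, and Proposition \ref{pr:conjugate} turns this into \eqref{eq:super}.

($3\Rightarrow4$) This is immediate.

($4\Rightarrow2$) Let $\mu\in\A$, let $Q$ be a kernel with values in $\A\cap\P[-M,M]$, and put $m:=\int\mu(dx)Q_x(\cdot-x)$. Take for $E$ a compact interval carrying $\mu$, and let $F=(0,1)$ with Lebesgue measure $\lambda$. Let $q(x,\cdot)$ be the quantile function of $Q_x$. It is jointly Borel, because $q(x,u)\le t$ if and only if $u\le Q_x((-\infty,t])$. The bounded function $f(x,u):=x+q(x,u)$ has law $m$ under $\mu\times\lambda$, and $\rho_\lambda(f(x,\cdot))=x+\tilde\rho(Q_x)$. Proposition \ref{pr:conjugate}, applied with the constant kernel $\lambda$, gives the first inequality in
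\begin{equation}\label{eq:shift}
\tilde\rho(m)=\rho_{\mu\times\lambda}(f)\le\rho_\mu\big(x\mapsto x+\tilde\rho(Q_x)\big)\le\tilde\rho(\mu).
\end{equation}
The second holds because $\tilde\rho(Q_x)\le0$. Since $\tilde\rho(\mu)\le0$, we conclude that $m\in\A$.

($2\Rightarrow1$) Shift-convexity of $\A$ implies that, for $S,Y\in L^\infty$,
\begin{equation}\label{eq:rv}
\rho(S)\le0 \ \text{ and } \ \rho(Y|S)\le0 \text{ a.s.} \quad\Longrightarrow\quad \rho(S+Y)\le0.
\end{equation}
Indeed, apply the definition to the law of $S$ and a conditional law $Q_x\in\P[-M,M]$ of $Y$ given $S=x$, after replacing $Q_x$ by $\delta_0$ on the Borel null set where $\tilde\rho(Q_x)>0$.

Now fix $X$, $\G$ and $\epsilon>0$, and take $W$ and $V$ from Lemma \ref{le:digits}. Let $S=V-\rho(V)$ and $Y=X-V$. Then $\rho(S)=0$ and $\rho(Y|S)=W-V\le0$, so \eqref{eq:rv} gives
\[
\rho(X)\le\rho(V)\le\rho(W)+2\epsilon.
\]
Letting $\epsilon\downarrow0$ proves acceptance consistency.

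\smallskip
\emph{The rejection case.} The first two implications are proved as above, with the inequalities reversed.

For the third, let $\mu\in\A^c$ and $Q_x\in\A^c\cap\P[-M,M]$. If $\mu$ has unbounded support, then so does $m$, and $m\in\A^c$. Otherwise $\tilde\rho(\mu)>0$ and $\tilde\rho(Q_x)>0$. Both inequalities in \eqref{eq:shift} are then reversed, so $\tilde\rho(m)>0$.

For the fourth, shift-convexity of $\A^c$ gives \eqref{eq:rv} with each ``$\le0$'' replaced by ``$>0$''; this time take $M\ge1$ and use $\delta_1$ on the exceptional set. Let $S=V-\rho(V)+\epsilon$ and $Y=X-V+2\epsilon$. Then $\rho(S)=\epsilon>0$ and $\rho(Y|S)=W-V+2\epsilon>0$. Hence
\[
\rho(X)>\rho(V)-3\epsilon\ge\rho(W)-3\epsilon,
\]
and letting $\epsilon\downarrow0$ proves rejection consistency. \hfill\qedsymbol

\begin{remark}
Lemma \ref{le:digits} also supplies a step which is passed over in the converse part of \cite[Proposition 3.9]{lacker}. The kernel constructed there is indexed by points $x$ of a Polish space, whereas shift-convexity calls for a kernel indexed by the real shift $g(x)$. When $g$ is not injective, the former need not be a function of the latter.
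\end{remark}

\appendix

\section{Proof of Lemma \ref{le:null}}\label{se:appendix}

We use the familiar maximal-cell argument. For integers $k\ge1$, define the Borel sets
\[
N^k:=\bigcup_{C\text{ a cell}}\{x : L_x(C)>kK_x(C)\}\times C, \qquad N:=\bigcap_{k\ge1}N^k.
\]
Fix $x$. Any two cells are nested or disjoint, and each lies in only finitely many others. Hence $N^k_x$ is the disjoint union of the maximal cells $C$ with $L_x(C)>kK_x(C)$. Summing over them gives $K_x(N^k_x)\le1/k$, so $K_x(N_x)=0$.

Next, the inequality
\[
L_x(A\setminus N^k_x)\le kK_x(A)
\]
holds for every cell $A$, because either $A\subset N^k_x$ or $L_x(A)\le kK_x(A)$. It extends by additivity to the algebra of finite unions of cells, and then to all Borel sets by the monotone class theorem. If $L_x\not\ll K_x$, choose $A$ with $K_x(A)=0<L_x(A)$. Then $L_x(A\setminus N^k_x)=0$ for every $k$, and so $L_x(N_x)\ge L_x(A)>0$. \hfill\qedsymbol

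\begin{thebibliography}{99}

\bibitem{acciaio-penner}
B.~Acciaio and I.~Penner, \emph{Dynamic risk measures}, Advanced Mathematical Methods for Finance, Springer, 2011, pp.~1--34; arXiv:1002.3794.

\bibitem{bartl}
D.~Bartl, \emph{Conditional nonlinear expectations}, arXiv:1612.09103.

\bibitem{bps}
M.~Beiglb\"ock, S.~M. Pesenti, and M.~Sylvestre, \emph{Adapted law invariance and time-consistent dynamic risk measures}, arXiv:2607.04392 (2026).

\bibitem{bion-nadal}
J.~Bion-Nadal, \emph{Time consistent dynamic risk processes, cadlag modification}, arXiv:math/0607212 (2006).

\bibitem{dubins-freedman}
L.~Dubins and D.~Freedman, \emph{Measurable sets of measures}, Pacific J. Math. \textbf{14} (1964), 1211--1222.

\bibitem{follmer-penner}
H.~F\"ollmer and I.~Penner, \emph{Convex risk measures and the dynamics of their penalty functions}, Statist. Decisions \textbf{24} (2006), 61--96.

\bibitem{follmer-schied}
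H.~F\"ollmer and A.~Schied, \emph{Stochastic finance: An introduction in discrete time}, third ed., de Gruyter, 2011.

\bibitem{jst}
E.~Jouini, W.~Schachermayer, and N.~Touzi, \emph{Law invariant risk measures have the Fatou property}, Adv. Math. Econ. \textbf{9} (2006), 49--71.

\bibitem{lacker}
D.~Lacker, \emph{Law invariant risk measures and information divergences}, arXiv:1510.07030; published in Depend. Model. \textbf{6} (2018), 228--258. All numbering and comparisons refer to the arXiv text.

\bibitem{schachermayer-sylvestre}
W.~Schachermayer and M.~Sylvestre, \emph{Adapted law invariant risk measures have the Fatou property}, arXiv:2612.37834 (2026).

\bibitem{weber}
S.~Weber, \emph{Distribution-invariant risk measures, information, and dynamic consistency}, Math. Finance \textbf{16} (2006), 419--441.

\end{thebibliography}

\end{document}
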